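# Evaluation Complexity of the Best Lower Bounds for Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of a concave function are needed to reach, over a polytope, the best lower bound that any $N$ evaluations could prove. The function is 1-Lipschitz, the polytope and the evaluation points lie in the unit ball of $\mathbb{R}^n$, an evaluation returns a value and a supergradient, and no other work is counted. A deterministic procedure reaches this bound within $\varepsilon$ using $N^2\exp\big(O(\sqrt{n\ln N\ln(2/\varepsilon)})\big)$ evaluations. For large $n$, $\varepsilon\le(2n)^{-9}$ and $1/\varepsilon\le N\le\varepsilon^{-n}$, the exponent is optimal up to a constant factor, even among randomized procedures. We also separate one simplex from two when the cones defining them are free. The best simplicial bound takes polynomially many evaluations, whereas the best double-simplicial bound over a box can take $\exp(\Omega(n^{1/4}))$ evaluations at tolerance $1/(300n)$.

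**Keywords:** Concave Minimization, Lower Bound, Double-Simplicial Bound, Oracle Complexity, Global Optimization.

## 1 Introduction

This paper deals with lower bounds for the problem

$$(CP)\qquad \min\{f(x)\mid x\in P\},$$

where $P$ is a full dimensional polytope, given by $m$ inequalities and contained in the Euclidean unit ball $B$ of $\mathbb{R}^n$. The function $f$ belongs to the class $\mathcal F$ of concave 1-Lipschitz functions on $\mathbb{R}^n$. It is known only through *evaluations*, each of which returns the value and a supergradient at a point of $B$. (For a ball of radius $R$ and a Lipschitz constant $L$, replace the tolerance $\varepsilon$ by $\varepsilon/(LR)$.)

Conical, simplicial and outer approximation algorithms (see Horst and Tuy [10]) all derive their lower bounds from finitely many values of $f$, often taken outside $P$. The simplicial bound of Thoai and Tuy [15] uses $n+1$ values. Hansen, Jaumard, Meyer and Tuy [8] introduced the double-simplicial bound, which uses the $2n+2$ vertices of two simplices cut from two cones by a hyperplane. For given cones, they showed how to compute the best bound of either class.

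Their work leads to a more general question. Let $LB_N$ be the best bound that $N$ evaluations can prove when the points are chosen with full knowledge of $f$. No algorithm does better with $N$ evaluations, whatever its branching and bounding rules. How many evaluations does it take to reach $LB_N$ without this knowledge?

Comparisons with the best possible algorithm are familiar in Lipschitz optimization: see Hansen, Jaumard and Lu [7] for one variable, and Bachoc, Cesari and Gerchinovitz [2] for several, with factors depending on the dimension. For problems of type $(CP)$ in high dimension, Brieden *et al.* [3] and Eisenbrand *et al.* [6] study the approximation ratios attainable with polynomially many queries. The latter also show that certain approximating polytopes with few vertices cannot be found in oracle-polynomial time. We know of no earlier method that reaches $LB_N$, even for $N=2n+2$, with a number of evaluations subexponential in $n$. A grid needs $\varepsilon^{-\Theta(n)}$ points for small $\varepsilon$.

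Our purpose is to answer the question. Let $T(n,N,\varepsilon)$ be the worst-case number of evaluations needed to obtain a valid bound of at least $LB_N-\varepsilon$. The main result is

$$\ln T(n,N,\varepsilon)=\Theta\Big(\sqrt{n\,\ln N\,\ln(1/\varepsilon)}\Big)\tag{1}$$

for $n\ge1024$, $\varepsilon\le(2n)^{-9}$ and $1/\varepsilon\le N\le\varepsilon^{-n}$. In this range, the cost is therefore $n^{\Theta(\sqrt n)}$ when $N$ is polynomial in $n$.

We also show that the exponential cost starts with the second simplex. When the cones are free, the best simplicial bound is reached with $O(m^2n\ln(2/\varepsilon))$ evaluations. For large $n$ and $\varepsilon\le1/(300n)$, there is a box on which the best double-simplicial bound needs $\exp(\Omega(n^{1/4}))$ evaluations.

The upper estimate in (1) adapts an idea of Patel and Vempala [12], who obtain an exponent of the same form for learning polyhedra with a margin. They guess a few examples violating one common constraint, and argue that a halfspace consistent with these must capture many others. (A square-root exponent also occurs in the Boolean work of Hellerstein and Raghavan [9].) Here the unknown is the objective function, and we replace their sampling by a deterministic list of convex programs. Our lower estimates hold for all procedures, and the one in (1) matches both logarithmic factors.

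The paper has two main parts. Section 2 defines the bounds and gives procedures for the best simplicial and the best $N$-point bound. Section 3 contains a general construction of hard functions (Paragraph 3.1), its application to double-simplicial bounds (Paragraph 3.2) and the proof of (1) (Paragraph 3.3). Paragraph 3.4 shows that locating a minimizer can be much harder than bounding the minimum. Section 4 concludes.

## 2 Computing the best lower bounds

### 2.1 Definitions and properties

For a finite nonempty set $V\subset B$, let

$$f_V(x)=\max\Big\{\sum_{v\in V}\lambda_vf(v)-\Big\|x-\sum_{v\in V}\lambda_vv\Big\|\ \Big|\ \lambda\ge0,\ \sum_{v\in V}\lambda_v=1\Big\}.$$

Define

$$LB(V)=\min_{x\in P}f_V(x),\qquad LB_N=\sup_{|V|\le N}LB(V),\qquad g(v,u)=u\cdot v-\max_{x\in P}u\cdot x .$$

On $B\times B$, the function $g$ is 1-Lipschitz in $v$ and 2-Lipschitz in $u$.

**Proposition 1** *a) $LB(V)$ is the largest lower bound for $(CP)$ that follows from $f\in\mathcal F$ and the evaluations at $V$. If $P\subseteq conv(V)$, then $LB(V)\ge\min_Vf$.*

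*b) We have*

$$LB(V)=\min_{u\in B}\ \max_{v\in V}\ \{f(v)+g(v,u)\}.\tag{2}$$

**Proof:** Concavity and the Lipschitz property give $f_V\le f$, so the bound is valid. Moreover $f_V\in\mathcal F$ and $f_V=f$ on $V$. Hence each supergradient of $f$ at a point of $V$ is also one of $f_V$. The evaluations thus cannot exclude $f=f_V$, and no larger bound follows. The last claim of a) is immediate.

For b), write $-\|z\|=\min_{u\in B}(-u\cdot z)$ in the definition of $f_V$. The minimax theorem gives $f_V(x)=\min_{u\in B}\max_{v\in V}\{f(v)+u\cdot(v-x)\}$. Minimizing over $x\in P$ yields (2). ∎

Formula (2) is a case of Toland's duality [16].

The *best simplicial bound* $SLB^*$ is the supremum of $\min_Sf$ over the $n$-simplices $S$ with $P\subseteq S\subseteq B$.

A *double simplex* is a pair of $n$-simplices $S,S'$ with the following two properties:

- their apexes lie strictly on opposite sides of a hyperplane $H$ containing all their other vertices;
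- the cones $K,K'$ that they span from their apexes both contain $P$.

As in [8], we then have $P\subseteq K\cap K'\subseteq S\cup S'$. The *best double-simplicial bound* $DSLB^*$ is the supremum of $\min_{S\cup S'}f$ over the double simplices contained in $B$. Unlike in [8], the cones and their apexes are free. By Proposition 1, $SLB^*\le LB_{n+1}$ and $DSLB^*\le LB_{2n+2}$.

Let $0<\varepsilon\le1$. A procedure *matches* a bound $\underline f$ within $\varepsilon$ if it returns a number $\gamma$ with

$$\underline f-\varepsilon\le\gamma\le\min_Pf$$

for every $f\in\mathcal F$ and every choice of supergradients. A randomized procedure must do so with probability at least $2/3$. We define $T(n,N,\varepsilon)$ as the least $T$ such that, for every $P$, some possibly randomized procedure matches $LB_N$ within $\varepsilon$ using at most $T$ evaluations.

We use the center of gravity method in the following form (see Bubeck [4, Theorem 2.1]). Let $F$ be continuous and concave on a compact convex set of dimension $d$, on which it varies by at most $\Omega$. Suppose that a query returns $F(v)$ and an affine majorant exact at $v$. Then, for $0<\eta\le\Omega$, a point whose value is within $\eta$ of the maximum is found with $O(1+d\ln(2\Omega/\eta))$ queries.

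### 2.2 Simplicial lower bound

All enclosing simplices are dominated by a single convex program. This program is of the linear decision rule type used by Selvi *et al.* [14]; see also Zhen, de Moor and den Hertog [17].

**Proposition 2** *A deterministic procedure matches $SLB^*$ within $\varepsilon$ with $O(m^2n\ln(2/\varepsilon))$ evaluations.*

**Proof:** Write $P=\{x\mid\delta_i(x)\ge0,\ i=1,\dots,m\}$, where the $\delta_i$ are affine and positive in the interior of $P$. Let $D$ be the set of families $(\omega_i,z^i)_{i\le m}$ in $\mathbb{R}\times\mathbb{R}^n$ such that

$$\|z^i\|\le\omega_i\ \text{ for all } i,\qquad\sum_i\delta_i(x)(\omega_i,z^i)=(1,x)\ \text{ for all }x.$$

This set is convex, and taking $x$ interior to $P$ shows that it is compact. On $D$ define

$$F(\omega,z)=\min_{x\in P}\sum_i\delta_i(x)\,\omega_if(z^i/\omega_i),$$

where terms with $\omega_i=0$ vanish. The function $F$ is continuous and concave and varies by at most 2. By Jensen's inequality, $F\le\min_Pf$. Its value requires at most $m$ evaluations. An exact affine majorant is obtained by fixing the minimizing $x$ and replacing $f$, in the $i^{th}$ term, by its tangent function at $z^i/\omega_i$ (at $0$ if $\omega_i=0$).

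Let $P\subseteq S\subseteq B$, where $S$ has vertices $v^a$ and barycentric coordinates $\lambda_a$. Since $P$ is bounded and full dimensional, the constant 1 is a nonnegative combination of the $\delta_i$. Farkas' lemma therefore gives $\lambda_a=\sum_ic_{ai}\delta_i$ with $c_{ai}\ge0$. The family $(\omega_i,z^i)=\sum_ac_{ai}(1,v^a)$ belongs to $D$, and by concavity

$$F(\omega,z)\ge\min_{x\in P}\sum_a\lambda_a(x)f(v^a)\ge\min_Sf.$$

Thus $\max_DF\ge SLB^*$, and it suffices to maximize $F$ within $\varepsilon$ in dimension at most $m(n+1)$. (If $D$ is empty, then $SLB^*=-\infty$ and we return $f(0)-1$.) ∎

### 2.3 $N$-point lower bounding procedure

By (2), proving a bound amounts to covering the vectors $u\in B$ by evaluation points, much as in Clarkson's approach to polytope approximation [5]. The difficulty is to find a point that covers many vectors at once.

Let $N\ge2$ and $\eta=\varepsilon/7$. Choose a set $U\subset B$ of $M\le(3/\eta)^n$ points such that every point of $B$ is within $\eta$ of $U$. Set

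$$\Lambda=n\ln(42/\varepsilon),\qquad j=\big\lceil\sqrt{\Lambda/\ln N}\,\big\rceil,\qquad\theta=(2M)^{-1/j}/N,$$

and note that $\ln(2M)\le\Lambda$.

Let $R\subseteq U$ be nonempty. A *cap* of $R$ is a set

$$R(w,t)=\{u\in R\mid g(w,u)\ge t\},\qquad w\in U,\ t\in\mathbb{R}.$$

A tuple $J\in R^j$ is *spread* if every cap containing all its entries has at least $\theta|R|$ elements. These notions do not depend on $f$.

**Proposition 3** *There is a list of at most $2N^j\ln M+1$ spread tuples such that every cap with at least $|R|/N$ elements contains one of them.*

**Proof:** Call a cap small if it has fewer than $\theta|R|$ elements, and large if it has at least $|R|/N$. For fixed $w$ the caps are nested. Hence there are at most $M$ maximal small caps and at most $M$ minimal large caps.

A uniformly random tuple fails to be spread with probability at most $M\theta^j=N^{-j}/2$. It lies in a given large cap with probability at least $N^{-j}$. It is therefore a spread tuple of that cap with probability at least $N^{-j}/2$.

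Draw $p=\lfloor2N^j\ln M\rfloor+1$ independent tuples and keep the spread ones. Some minimal large cap is missed with probability at most $M\exp(-pN^{-j}/2)<1$. ∎

Such a list can be found by enumeration, without evaluating $f$.

**Procedure BNB**

**Step 1 (Initialization):** Set $R\leftarrow U$ and $W\leftarrow\emptyset$.

**Step 2 (Selecting tuples):** Construct a list for $R$ as in Proposition 3.

**Step 3 (Computing candidate points):** For each tuple $J$ of the list, maximize over $B$, within $\eta$, the concave function
$$F_J(v)=f(v)+\min_{u\in J}g(v,u).$$
Round the solution to a nearest point $w^J\in U$ and evaluate $f(w^J)$.

**Step 4 (Covering):** Select the tuple $J$ with the largest $F_J(w^J)$. Add $w^J$ to $W$ and delete from $R$ the cap $R\big(w^J,\min_{u\in J}g(w^J,u)\big)$. If $R=\emptyset$, stop and return $LB(W)$. Otherwise go to Step 2.

**Theorem 1** *For all $N\ge2$ and $0<\varepsilon\le1$, procedure BNB matches $LB_N$ within $\varepsilon$. Its number of evaluations is*
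$$O\Big(\Lambda^3N^2\exp\big(2\sqrt{\Lambda\ln N}\big)\Big),\qquad\text{where }\Lambda=n\ln(42/\varepsilon).$$

**Proof:** By (2), rounding the points of a set $V$ to $U$ lowers $LB(V)$ by at most $2\eta$. Hence some $V^*\subseteq U$ with $|V^*|\le N$ satisfies $LB(V^*)\ge LB_N-2\eta$.

Consider any iteration. By (2), the caps $R(w,LB_N-2\eta-f(w))$, $w\in V^*$, cover $R$. One of them has at least $|R|/N$ elements, and so contains a tuple $J$ of the list. For this tuple, $\max_BF_J\ge LB_N-2\eta$. As $F_J$ is 2-Lipschitz, Step 3 gives $F_J(w^J)\ge LB_N-5\eta$. The tuple selected in Step 4 does at least as well. Every deleted vector $u$ therefore satisfies

$$\max_{w\in W}\{f(w)+g(w,u)\}\ge LB_N-5\eta .$$

At termination this holds on all of $U$, and hence on $B$ with $7\eta$ in place of $5\eta$. Proposition 1 gives $LB_N-\varepsilon\le LB(W)\le\min_Pf$.

The deleted cap contains a spread tuple, so each iteration removes at least a fraction $\theta$ of $R$. There are thus at most $\theta^{-1}\ln M+1$ iterations. Each solves $O(N^j\Lambda)$ convex programs, at a cost of $O(\Lambda)$ evaluations per program. Finally, both $N^j$ and $\theta^{-1}$ are at most $N\exp(\sqrt{\Lambda\ln N})$. ∎

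## 3 Necessary number of evaluations

In this section, $c$ denotes a positive absolute constant whose value may change between occurrences.

### 3.1 Hard functions

In the manner of Nemirovski and Yudin [11], we construct two families of functions that cannot be told apart. In the first family a hidden set proves the bound $0$. In the second the minimum is below $-\varepsilon$.

**Proposition 4** *Let $(V_s)_{s\in\Sigma}$ be a finite family of finite subsets of $B$ with $P\subseteq conv(V_s)$ for all $s$. Let $(\ell_y)_{y\in Y}$ be a finite family of nonconstant affine functions, and let $0<\alpha,\beta<1$. Assume that:*

*a) for each $y$, some point of $P$ is at distance greater than $\varepsilon$ from the halfspace $G_y=\{\ell_y\le0\}$;*

*b) for each $Z\subseteq Y$ with $|Z|>\alpha|Y|$, some convex combination $\ell_Z$ of the $\ell_y$, $y\in Z$, is nonpositive on $V_s$ for all but at most a fraction $\beta$ of the indices $s$.*

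*Then any procedure, randomized or not, that matches $\max_s\min_{V_s}f$ within $\varepsilon$ needs at least $1/(3(\alpha+n\beta))$ evaluations.*

**Proof:** Let $C$ be the polyhedron defined by all the inequalities $\ell_Z\le0$. Each of them holds on some $V_s$, so $C\supseteq P$. Let $C_s\supseteq C$ be defined by those of the inequalities that hold on $V_s$. The functions

$$f_0=-dist(\cdot,C),\qquad f_s=-dist(\cdot,C_s),\qquad f^y=\min\{f_0,-dist(\cdot,G_y)\}$$

belong to $\mathcal F$. We have $f_s=0$ on $V_s$, and $\min_Pf^y<-\varepsilon$ by a).

Let $z$ be a point and $\bar z$ its projection on $C$. Answer an evaluation of $f_0$ at $z$ by the value $-\|z-\bar z\|$ and the supergradient $(\bar z-z)/\|z-\bar z\|$, or by the supergradient $0$ if $z\in C$.

This answer is correct for $f_s$ for all but a fraction $n\beta$ of the $s$. If $z\in C$, it is correct for every $s$. Otherwise, by Carathéodory's theorem, $z-\bar z$ is a nonnegative combination of the gradients of at most $n$ inequalities active at $\bar z$. Whenever $C_s$ retains these inequalities, $\bar z$ is also the projection of $z$ on $C_s$.

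The answer is correct for $f^y$ whenever $\bar z\in G_y$, because then $f^y\le f_0$ with equality at $z$. The set $Z$ of the remaining indices $y$ has at most $\alpha|Y|$ elements, since otherwise $\ell_Z(\bar z)>0$ would contradict $\bar z\in C$.

Now fix the random choices of a procedure using at most $T$ evaluations. Let the oracles of $f_s$ and $f^y$ give the above answer whenever it is correct. The run on $f_0$ then coincides with the run on $f_s$ for all but a fraction $Tn\beta$ of the $s$. It coincides with the run on $f^y$ for all but a fraction $T\alpha$ of the $y$. Averaging over the random choices, the output $\gamma$ on $f_0$ satisfies

$$\Pr(\gamma\ge-\varepsilon)\ge\tfrac23-Tn\beta,\qquad\Pr(\gamma<-\varepsilon)\ge\tfrac23-T\alpha.$$

Adding these inequalities gives the result. ∎

We shall use two standard inequalities for $s$ uniform in $\{-1,1\}^k$. Hoeffding's inequality is $\Pr(|a\cdot s|>t)\le2\exp(-t^2/(2\|a\|^2))$. The Hanson–Wright inequality (see Rudelson and Vershynin [13]) is

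$$\Pr\big(|s^T\Gamma s-tr\,\Gamma|>t\big)\le2\exp\big(-c\min\{t^2/\|\Gamma\|_F^2,\ t/\|\Gamma\|\}\big),$$

where $\|\Gamma\|$ is the operator norm and $\|\Gamma\|_F$ the Frobenius norm.

**Proposition 5** *Let $Z\subseteq\{-1,1\}^k$ with $|Z|\ge e^{-\sqrt k}2^k$. Let $\mu$ and $\Gamma$ be the averages of $y$ and $yy^T$ over $Z$. Then $\|\mu\|^2\le\|\Gamma\|\le6\sqrt k$.*

**Proof:** Let $w$ be a unit vector, $y$ uniform in $\{-1,1\}^k$ and $G$ an independent standard normal variable. Then

$$E\,e^{(w\cdot y)^2/4}=E\,e^{G\,w\cdot y/\sqrt2}\le E\,e^{G^2/4}=\sqrt2 .$$

Jensen's inequality on $Z$ gives $(w\cdot\mu)^2\le w^T\Gamma w\le4\ln(\sqrt2\,e^{\sqrt k})\le6\sqrt k$. ∎

As a first application, the factor $\sqrt n$ in the exponent of Theorem 1 is already needed for $2n$ points.

**Proposition 6** *Let $n$ be sufficiently large, $P=[-1/n,1/n]^n$ and $\varepsilon<1/(2\sqrt n)$. Matching $LB_{2n}$ within $\varepsilon$ needs at least $\exp(c\sqrt n)$ evaluations.*

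**Proof:** Take an orthonormal basis $w^1,\dots,w^n$ whose entries are at most $\sqrt{2/n}$ in absolute value, such as the discrete cosine basis. For $s,y\in\{-1,1\}^n$, let $V_s=\{\pm\,diag(s)w^i\mid i\le n\}$ and $\ell_y(x)=y\cdot x-1/2$. Then $conv(V_s)\supseteq B/\sqrt n\supseteq P$, and the vertex $y/n$ gives condition a).

Take $\alpha=e^{-\sqrt n}$, and let $\ell_Z(x)=\mu\cdot x-1/2$ be the average of the $\ell_y$ over $Z$. By Proposition 5, the coefficients of the linear form $s\mapsto\mu\cdot diag(s)w^i$ have sum of squares at most $12/\sqrt n$. Hoeffding's inequality gives b) with $\beta=2ne^{-\sqrt n/96}$. Since $LB_{2n}\ge\max_s\min_{V_s}f$, Proposition 4 applies. ∎

### 3.2 Double-simplicial lower bound

**Theorem 2** *For every sufficiently large $n$ there is a full dimensional box $P\subseteq B$ such that any procedure, randomized or not, that matches $DSLB^*$ within $\varepsilon\le1/(300n)$ needs at least $\exp(cn^{1/4})$ evaluations.*

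On the same box, $SLB^*$ is matched with $O(n^3\ln(2/\varepsilon))$ evaluations by Proposition 2.

**Proof:** We work in the ball $11B$ and rescale at the end.

Let $k=\lfloor\sqrt n\rfloor\ge6$ and $\Sigma=Y=\{-1,1\}^k$. Let $\mathcal Q$ be the space of functions on $Y$ with orthonormal basis $1$, $y_i$, $y_iy_l$ ($i<l$). The norm of such a function is the root mean square of its values. The dimension $d=1+k(k+1)/2$ satisfies $d+2k\le k^2$, so we may write

$$\mathbb{R}^n=\mathcal Q\times\mathbb{R}^k\times\mathbb{R}^k\times\mathbb{R}^{n-d-2k}.$$

For $z\in\mathbb{R}^n$, let $z[y]$ be the value at $y$ of its first component. The linear form $z\mapsto z[y]$ has norm $\sqrt d\le k$. Define $\varphi_x\in\mathcal Q$ by $\varphi_x[y]=x\cdot y/k-1$. Then $P_0=\{\varphi_x\mid x\in[-1,1]^k\}$ is a $k$-dimensional box.

*A barycentric identity.* Fix $s\in\Sigma$ and let $\xi(x)=s\cdot x/\sqrt k$. For $i\le k$ and $\sigma=\pm1$, let $\omega_{i\sigma}=1-\sigma s_i/(2\sqrt k)\in[\frac12,\frac32]$. Define $2k+1$ points of $\mathcal Q$ by

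$$z^0[y]=\xi(y)-1,$$

$$\omega_{i\sigma}\,z^{i\sigma}[y]=-(1-\sigma y_i)\Big(1-\frac{\sigma s_i(1-\xi(y))}{2\sqrt k}\Big)+\frac{\xi(y)(1-\xi(y))}{2k},\tag{3}$$

and $2k+1$ affine functions by

$$\lambda_0(x)=\frac{\xi(x)}{2k},\qquad\lambda_{i\sigma}(x)=\frac{\omega_{i\sigma}(1+\sigma x_i)}{2k}.$$

With $a$ ranging over $0$ and the pairs $i\sigma$, we claim that

$$\sum_a\lambda_a(x)=1,\qquad\sum_a\lambda_a(x)z^a=\varphi_x\qquad\text{for all }x\in\mathbb{R}^k.\tag{4}$$

The first identity is a direct computation. For the second, use

$$\sum_\sigma(1+\sigma x_i)(1-\sigma y_i)=2(1-x_iy_i),\qquad\sum_\sigma\sigma(1+\sigma x_i)(1-\sigma y_i)=2(x_i-y_i).$$

These give

$$\sum_{i,\sigma}\lambda_{i\sigma}(x)z^{i\sigma}[y]=\varphi_x[y]+\frac{(\xi(x)-\xi(y))(1-\xi(y))}{2k}+\frac{\xi(y)(1-\xi(y))}{2k},$$

and the right-hand side equals $\varphi_x[y]-\lambda_0(x)z^0[y]$.

Since $|1-\xi(y)|\le2\sqrt k$, the first term in (3) lies in $[-4,0]$ and the second in $[-1,1]$. Also $\|z^0\|=\sqrt2$. Hence

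$$\|z^a\|\le10,\qquad\omega_{i\sigma}z^{i\sigma}[y]\le\frac{\xi(y)-\xi(y)^2}{2k}.\tag{5}$$

Let $z'^a$ and $\lambda'_a$ be defined in the same way from $-s$.

*The common hyperplane.* Extend $\lambda$ to a linear map $\lambda(t,x)$ from $\mathbb{R}^{k+1}$ to $\mathbb{R}^{2k+1}$ with $\lambda(1,x)=\lambda(x)$. This map is injective. Choose a linear map $\pi:\mathbb{R}^{2k+1}\to\mathbb{R}^k$, of arbitrarily small norm, whose kernel is the image of $\lambda$. Choose $\pi'$ likewise for $\lambda'$. With $e_a$ the unit vectors of $\mathbb{R}^{2k+1}$, set

$$p^a=(z^a,\pi e_a,0,0),\qquad p'^a=(z'^a,0,\pi'e_a,0).$$

The identities (4) remain true for both lifted families.

Consider an affine dependence $\sum_a\nu_a(1,p^a)+\sum_a\nu'_a(1,p'^a)=0$. The two $\mathbb{R}^k$ components force $\nu=\lambda(t,x)$ and $\nu'=\lambda'(t',x')$ for some $(t,x)$ and $(t',x')$. Then (4) gives $(t',x')=-(t,x)$. In particular $\nu=0$ if and only if $\nu'=0$, so each family is affinely independent.

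Moreover $\nu_0=\nu'_0$ in every dependence, because both $s$ and $x$ change sign. There is therefore an affine function equal to $1$ at $p^0$, to $-1$ at $p'^0$, and to $0$ at all the $p^{i\sigma}$ and $p'^{i\sigma}$. Let $H$ be its zero set.

*The two simplices.* Complete the points $p^{i\sigma}$ to an $(n-1)$-simplex of $H$ by adding vertices close to one of them. Dilate this simplex slightly about its centroid, so that all the $p^{i\sigma}$ lie in its relative interior. Let $S$ be the simplex with this base and apex $p^0$, and let $K$ be its cone. For $x\in[-1,1]^k$,

$$\varphi_x-p^0=\sum_{i,\sigma}\lambda_{i\sigma}(x)(p^{i\sigma}-p^0),$$

with coefficients that are nonnegative and not all zero. Hence $P_0\subset int(K)$. Construct $S'$ and $K'$ in the same way, and let $V_s$ be the set of vertices of $S$ and $S'$. We make all perturbations so small that each point of $V_s$ is within $1/(24k^2)$ of some $z^a$ or $z'^a$.

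As $\Sigma$ is finite, $P_0$ can be thickened to a full dimensional box $P$ contained in $K\cap K'$ for every $s$. Each $V_s$ is then the vertex set of a double simplex, and $P\subseteq conv(V_s)\subseteq11B$.

*The conditions of Proposition 4.* Let $\ell_y(z)=z[y]+1/(24k)$. Since $\varphi_y[y]=0$, the point $\varphi_y\in P$ is at distance at least $1/(24k^2)$ from $G_y$. After rescaling by $1/11$, this distance is at least $1/(264n)>\varepsilon$. This is condition a).

Let $\alpha=e^{-\sqrt k}$ and $|Z|>\alpha|Y|$, and let $\ell_Z$ be the average of the $\ell_y$ over $Z$. The averages of $\xi(y)$ and $\xi(y)^2$ over $Z$ are $s\cdot\mu/\sqrt k$ and $s^T\Gamma s/k$. We have $tr\,\Gamma=k$, so Proposition 5 gives $\|\Gamma\|_F^2\le\|\Gamma\|\,tr\,\Gamma\le6k^{3/2}$. By the Hoeffding and Hanson–Wright inequalities,

$$|s\cdot\mu|/\sqrt k\le\tfrac14\qquad\text{and}\qquad s^T\Gamma s/k\ge\tfrac12$$

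for all but a fraction $\beta=4e^{-c\sqrt k}$ of the $s$.

For such $s$, the average of $z^0[y]$ over $Z$ is at most $-3/4$. By (5), that of $z^{i\sigma}[y]$ is at most $-1/(12k)$. The same holds for the $z'^a$. Passing to a point of $V_s$ changes these averages by at most $1/(24k)$, so $\ell_Z\le0$ on $V_s$. This is condition b).

Since $DSLB^*\ge\max_s\min_{V_s}f$, Proposition 4 completes the proof. ∎

### 3.3 Optimality of procedure BNB

To obtain the two logarithms in (1), we pass from the cube to a large grid. Grids are a standard source of point–hyperplane configurations with many incidences and no large complete bipartite subgraph (see, e.g., Apfelbaum and Sharir [1]). We lift such a configuration to matrices, in such a way that every hidden set encloses one fixed polytope with few facets.

**Proposition 7** *Let $q>n$ be a prime, and let $r\ge1$ and $k\ge32$ be integers with $rk^2\le n$. There is a polytope $P\subseteq B$ with at most $nq$ facets such that, for $N\ge q^{7r}$ and $\varepsilon\le q^{-9}$, matching $LB_N$ within $\varepsilon$ needs at least $q^{rk/4}$ evaluations.*

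**Proof:** Let $I=\{-(q-1)/2,\dots,(q-1)/2\}$, and let $\tau$ be the average of $t^2$ over $I$. Let $\mathcal E$ be the product of the space of symmetric matrices of order $k+1$, with the Frobenius norm, and $\mathbb{R}^k$. Its dimension is at most $k^2$, so we regard $\mathcal E^r$ as a subspace of $\mathbb{R}^n$.

*The polytope.* Let $\Pi$ be the polygon $conv\{(t,t^2)\mid t\in I\}$. Let $P_1\subset\mathcal E$ be the image of $\Pi^k$ under the injective affine map

$$(y_i,w_i)_{i\le k}\mapsto\left(\tau\begin{pmatrix}Id&y\\y^T&\sum_iw_i\end{pmatrix},\ w\right).$$

Its vertices correspond to $y\in I^k$ and $w_i=y_i^2$. Let $P$ be the sum of $P_1^r$ and a small centered cube spanning the directions orthogonal to $P_1^r$. It is full dimensional and has $rkq+2(n-2rk)\le nq$ facets.

*The hidden sets.* For $s\in I^k$ and $a,b\in I$, let $x(s,a,b)\in I^k$ have coordinates $x_i\equiv s_i+a+bi\pmod q$. Let $W_s\subset\mathcal E$ consist of the points

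$$\left(\binom{x}{h}\binom{x}{h}^{T},\ w\right),$$

where $x=x(s,a,b)$ for some $a,b\in I$, $h$ is an integer with $|h|\le kq^2/4$, and $w$ is a vertex of the simplex $\{w\ge0\mid\sum_iw_i\le kq^2\}$. There are at most $q^6$ choices of $(a,b,h,w)$.

For fixed $s$ and uniform $(a,b)$, the coordinates of $x(s,a,b)$ are uniform on $I$ and pairwise independent. Hence, for $y\in I^k$,

$$\frac1{q^2}\sum_{a,b}\binom{x}{x\cdot y}\binom{x}{x\cdot y}^T=\tau\begin{pmatrix}Id&y\\y^T&\|y\|^2\end{pmatrix}.$$

Here $x\cdot y$ is an admissible value of $h$, and $(y_i^2)_i$ lies in the above simplex. Since $W_s$ is a product set, $P_1\subseteq conv(W_s)$.

Let $\Sigma=Y=(I^k)^r$. For $s=(s^1,\dots,s^r)$ put

$$V_s=(W_{s^1}\times\dots\times W_{s^r})+\Delta,$$

where $\Delta$ is the vertex set of a small $n$-simplex having the origin in its interior. Then $|V_s|\le(n+1)q^{6r}\le q^{7r}$. Choosing the cube in the definition of $P$ inside $conv(\Delta)$, we get $P\subseteq conv(V_s)$. Points of $W_s$ have norm at most $k^2q^4/2$ and $rk^2<q$, so $V_s\subset q^5B$.

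*Condition a).* Let $A^1,\dots,A^r$ be the matrix components of $z\in\mathbb{R}^n$. For $y=(y^1,\dots,y^r)\in Y$, set

$$Q_y(z)=\sum_{t=1}^r\binom{y^t}{-1}^TA^t\binom{y^t}{-1},\qquad\ell_y=\frac1{2n}-Q_y .$$

We take $\Delta$ so small that $|Q_y|\le1/(2n)$ on $\Delta$ for all $y$. The linear form $Q_y$ has norm at most $r(kq^2/4+1)\le q^3/2$, and it vanishes at the vertex of $P_1^r$ indexed by $y$. This vertex is thus at distance at least $1/(nq^3)>q^{-4}$ from $G_y$. After rescaling by $q^{-5}$, the distance exceeds $q^{-9}\ge\varepsilon$.

*Condition b).* An affine subspace of $\mathbb{R}^k$ of dimension $d$ contains at most $q^d$ points of $I^k$, since it projects injectively on some $d$ coordinates.

Let $\alpha=q^{-rk/2}$ and $|Z|>\alpha|Y|=q^{rk/2}$. Let $d_t$ be the dimension of the span of $\{y^t\mid y\in Z\}$. Then $|Z|\le q^{d_1+\dots+d_r}$, so $\sum_td_t>rk/2$. Choose a nonempty set $Z'\subseteq Z$ with at most $rk\le n$ elements that gives the same $r$ spans. Let $\ell_Z$ be the average of the $\ell_y$ over $Z'$.

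Fix the labels $(a^t,b^t,h^t,w^t)_{t\le r}$ of a point $z$ of $W_{s^1}\times\dots\times W_{s^r}$, and let $s$ be uniform. The vectors $x^t=x(s^t,a^t,b^t)$ are then independent and uniform on $I^k$, and

$$Q_y(z)=\sum_t(x^t\cdot y^t-h^t)^2$$

is a nonnegative integer. If it vanishes for all $y\in Z'$, then each $x^t$ solves a fixed linear system of rank $d_t$. This has probability at most $q^{-\sum_td_t}<q^{-rk/2}$. In every other case, $\ell_Z(z)\le-1/(2n)$, so $\ell_Z\le0$ on $z+\Delta$. Summing over the labels gives b) with $\beta=q^{6r-rk/2}$.

Since $LB_N\ge\max_s\min_{V_s}f$, Proposition 4 shows that the number of evaluations is at least

$$\frac1{3(n+1)\beta}\ge q^{rk/2-6r-2}\ge q^{rk/4}.\qquad∎$$

**Theorem 3** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge1024$, $\varepsilon\le(2n)^{-9}$ and $1/\varepsilon\le N\le\varepsilon^{-n}$,*

$$c_1\sqrt{n\ln N\ln(1/\varepsilon)}\ \le\ \ln T(n,N,\varepsilon)\ \le\ c_2\sqrt{n\ln N\ln(1/\varepsilon)}.$$

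*The deterministic procedure BNB achieves the upper estimate on every polytope. The lower estimate holds for randomized procedures on a polytope with at most $n\varepsilon^{-1/9}$ facets.*

**Proof:** Let $L=\ln(1/\varepsilon)$. We have $1\le\ln N\le\Lambda\le2nL$. Both $\ln N$ and $\ln\Lambda$ are therefore at most $\sqrt{\Lambda\ln N}$, and Theorem 1 gives the upper estimate.

By Bertrand's postulate there is a prime $q$ with $\varepsilon^{-1/9}/2<q\le\varepsilon^{-1/9}$. Then $q>n$ and $\ln q\ge L/18$. Let

$$\rho=\frac{\ln N}{L}\in[1,n],\qquad r=\max\{1,\lfloor\rho/1024\rfloor\},\qquad k=\big\lfloor\sqrt{n/r}\big\rfloor.$$

We have $\rho/2048\le r\le\rho$, $k\ge32$ and $q^{7r}\le\varepsilon^{-r}\le N$. Proposition 7 yields

$$\ln T(n,N,\varepsilon)\ge\frac{rk}4\ln q\ge\frac{\sqrt{nr}\,L}{144}\ge c_1\sqrt{n\rho}\,L=c_1\sqrt{nL\ln N}.\qquad∎$$

### 3.4 Bounding versus locating the minimum

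Suppose that $N$ evaluations can prove that an incumbent is optimal. Then procedure BNB proves that it is $\varepsilon$-optimal at the cost given in Theorem 1. No similar guarantee is possible for finding the incumbent.

**Proposition 8** *Let $P=[-1/n,1/n]^n$ and $\varepsilon<1/(2\sqrt n)$. Consider a procedure that returns an $\varepsilon$-optimal point of $(CP)$ with probability at least $2/3$, for every $f\in\mathcal F$ such that $LB_{2n}=\min_Pf=0$. It needs at least $\frac23e^{n/8}-1$ evaluations.*

**Proof:** For $y\in Y=\{-1,1\}^n$ let $\ell_y(x)=(1-y\cdot x)/\sqrt n$. Let $\alpha=e^{-n/8}$. Let $f_0$ be the minimum, over all $Z\subseteq Y$ with $|Z|>\alpha|Y|$, of the average of the $\ell_y$ over $Z$.

By Jensen's inequality, the mean $\mu$ of such a set $Z$ satisfies $e^{\|\mu\|^2}\le\alpha^{-1}E\,e^{\mu\cdot y}\le\alpha^{-1}e^{\|\mu\|^2/2}$, with $y$ uniform in $Y$. Hence $\|\mu\|\le\sqrt n/2$, and $f_0\ge1/(2\sqrt n)$ on $P$.

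The function $f^y=\min\{f_0,\ell_y\}\in\mathcal F$ vanishes at $y/n$. It is nonnegative at the $2n$ points $\pm e_i$, whose convex hull contains $P$. Thus $LB_{2n}=\min_Pf^y=0$.

At any point $x$, the inequality $\ell_y(x)<f_0(x)$ holds for at most a fraction $\alpha$ of the $y$, since otherwise averaging over these $y$ would contradict the definition of $f_0$. Fix the random choices and run the procedure on $f_0$ for at most $T$ evaluations. For all but a fraction $(T+1)\alpha$ of the $y$, all the answers are correct for $f^y$, and any point of $P$ returned has $f^y$-value at least $1/(2\sqrt n)>\varepsilon$. Averaging gives $(T+1)\alpha\ge2/3$. ∎

## 4 Conclusions

We have extended the search for the best bound of a class to all bounds that $N$ evaluations of a Lipschitz concave function can prove. A single deterministic procedure reaches the best of them. It uses $n^{O(\sqrt n)}$ evaluations when $N$ and $1/\varepsilon$ are polynomial in $n$, and in the range of Theorem 3 its exponent is optimal up to a constant factor. When the cones are free and the tolerance is a small multiple of $1/n$, passing from one simplex to two raises the cost from polynomial to exponential in a power of $n$.

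These results count evaluations only. Procedure BNB does an exponential amount of auxiliary work and is not proposed as a practical method.

Two questions remain open. First, our estimates do not match when $\ln(1/\varepsilon)$ is much larger than $\ln N$, and $\varepsilon$ may be removable from the exponent there. Second, at tolerance $1/(300n)$, Theorems 1 and 2 place the logarithm of the cost of the best double-simplicial bound between the orders $n^{1/4}$ and $\sqrt n\ln n$. Its true order is unknown.
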